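# Sharp Limits of Skew Tuning for Penalized Nonreversible Langevin Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a skew symmetric drift can accelerate the Euler Langevin algorithm on quadratic potentials once discretization bias is counted. Ali, Dong, and Wang showed in two dimensions that tuning the drift reduces the dependence on the penalty curvature from linear to logarithmic. For a sufficiently stiff quadratic penalty of codimension $s\le d/2$, we prove that the optimal number of iterations to reach $2$-Wasserstein accuracy $\varepsilon$ from a ball of radius $R$ is $\Theta(\sqrt d\,n(n+\log(R/\varepsilon))/\varepsilon)$, where $n=d/s$. The lower bound covers every stepsize and every constant skew matrix. For an arbitrary Hessian, an explicit function of the spectrum determines the optimal total variation complexity up to one logarithm. Over Hessians with condition number at most $\kappa$, the worst case is $\widetilde\Theta(\sqrt d\min\{\kappa^{4/5},d^2\}/\varepsilon)$. If the skew matrix may change between iterations, it becomes $\widetilde\Theta(\sqrt d\min\{\kappa^{2/3},d\}/\varepsilon)$.

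## 1 Introduction

We study the cost of sampling from the Gaussian law
$$\pi_H(x)\propto e^{-x^\top Hx/2},\qquad x\in\mathbb R^d,\quad H\succ0,$$
by the nonreversible Euler scheme
$$x_{k+1}=x_k-\eta(I+J_k)Hx_k+\sqrt{2\eta}\,\xi_{k+1},\qquad J_k^\top=-J_k. \tag{1.1}$$
Here the $\xi_k$ are independent standard Gaussian vectors and the $J_k$ are deterministic. Penalty methods for constrained sampling [5] produce ill conditioned targets of this kind. To confine a standard Gaussian to a subspace $\mathcal C$ of codimension $s$, one adds $\operatorname{dist}(x,\mathcal C)^2/\delta$ to its potential. In suitable coordinates, the Hessian becomes
$$H_\delta=\operatorname{diag}(\Lambda I_s,I_{d-s}),\qquad \Lambda=1+2/\delta. \tag{1.2}$$

In continuous time, the choice of skew matrix is well understood. Following Hwang, Hwang-Ma, and Sheu [7], Lelièvre, Nier, and Pavliotis [10] showed that the optimal spectral gap is $\operatorname{Tr}H/d$. Guillin and Monmarché [4] also optimized the diffusion matrix. In that setting, Arnold and Signorello [2] brought the multiplicative constant arbitrarily close to one, bounded the size of the drift, and asked whether time dependent coefficients help. Their drift bound is the closest precursor of our upper bound for one stiff direction.

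After discretization, a large skew matrix also creates bias. Zhu, Marzouk, Spiliopoulos, and Zhang [12] minimize a proxy for this bias among matrices with optimal spectral gap. Perbost, Bach, and Marion [11] obtain sharp Gaussian Wasserstein rates for the reversible and underdamped Euler schemes. Neither work optimizes the iteration count over skew matrices.

Ali, Dong, and Wang [1, Proposition 22] do bound the iteration count. For (1.2) with $d=2$ and $s=1$, their tuned matrix attains Wasserstein accuracy $\varepsilon$ from distance $R$ after $\mathcal O(\varepsilon^{-2}\log(\Lambda R/\varepsilon))$ iterations. They pass to higher dimensions by pairing eigenvectors. If $s<d/2$, however, some block of any pairing contains no stiff direction. That block has spectral radius at least $1-\eta$, while stability forces $\eta\le4/\Lambda$. The cost of pairing is then at least of order $\Lambda$.

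This paper optimizes over all stepsizes and skew matrices, with three main results.

- For (1.2), we find the optimal Wasserstein complexity for small $\delta$, up to a universal constant. A single stiff direction suffices to remove all dependence on $\Lambda$, at an unavoidable dimension cost of $d^{5/2}$. We also identify when the factor $\log\Lambda$ in [1] is necessary.
- For every $H$, we find the optimal total variation complexity with a constant skew matrix, up to one logarithm. The worst case exponent of the condition number is $4/5$.
- We solve the same problem for time dependent skew matrices, where the exponent is $2/3$. Thus a schedule can beat every constant matrix by a polynomial factor.

Section 2 treats the quadratic penalty, and Section 3 treats general Hessians. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $c,C$ for positive universal constants that may change from line to line. By orthogonal invariance, we take $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$. Set
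$$T_s:=\lambda_s+\dots+\lambda_d,\qquad T_{d+1}:=0.$$
Let $\nu_k^x$ be the law of $x_k$ when $x_0=x$. The following assumption is in force throughout.

**Assumption 1.** *The radius and accuracy satisfy $R\ge\sqrt d$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small universal constant. We put $\ell:=\log(R/\varepsilon)$.*

In the coordinates $y_k=H^{1/2}x_k$, the target is $\mathcal N(0,I)$. Define
$$B_k:=\eta H^{1/2}(I+J_k)H^{1/2},\qquad M_k:=I-B_k,\qquad U_k:=M_{k-1}\cdots M_0,\qquad U_0:=I.$$
Choosing $J_k$ is equivalent to choosing a real matrix $B_k$ with $B_k+B_k^\top=2\eta H$. We drop the index on $B$ and $M$ when $J$ is constant. Starting from $\Sigma_0=E_0=0$, define
$$\Sigma_{k+1}=M_k\Sigma_kM_k^\top+2\eta H,\qquad E_{k+1}=M_kE_kM_k^\top+B_kB_k^\top. \tag{1.3}$$
Then $y_k\sim\mathcal N(U_ky_0,\Sigma_k)$. Since $M_kM_k^\top+2\eta H=I+B_kB_k^\top$, induction gives
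$$\Sigma_k+U_kU_k^\top=I+E_k. \tag{1.4}$$
Thus $U_k$ measures memory of the initial state, and $E_k\succeq0$ measures bias. We convert these quantities to total variation with a known estimate.

**Lemma 2** ([3, Theorem 1.1]). *For $\Sigma\succ0$, the distance $\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,I))$ lies between $1/100$ and $3/2$ times $\min\{1,\|\Sigma-I\|_F\}$.*

**Lemma 3.** *For $K\ge1$, consider the guarantee*
$$\sup_{\|H^{1/2}x\|\le R}\mathrm{TV}(\nu_K^x,\pi_H)\le\varepsilon. \tag{1.5}$$

*(i) If $\|U_K\|\le e^{-2\ell}$ and $\|E_K\|_F\le\varepsilon/4$, then $\|\Sigma_K-I\|_F\le\varepsilon/2$ and (1.5) holds.*

*(ii) If (1.5) holds, then $\|U_K\|\le1/2$ and $\|E_K\|_F\le101\varepsilon$.*

*Proof.* Appendix A.1.

## 2 Optimal Tuning for the Quadratic Penalty

Let $K_{\mathcal W}$ be the least $K\ge1$ for which some stepsize and some constant skew matrix give
$$\sup_{\|x\|\le R}\mathcal W_2(\nu_K^x,\pi_{H_\delta})\le\varepsilon. \tag{2.1}$$

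**Theorem 4.** *Let $1\le s\le d/2$, and put*
$$n:=\frac ds,\qquad K_*:=\frac{\sqrt d\,n(n+\ell)}{\varepsilon}.$$
*For every $\delta>0$,*
$$c\min\{K_*,\Lambda/n\}\le K_{\mathcal W}\le CK_*.$$
*In particular, $K_{\mathcal W}=\Theta(K_*)$ whenever $\Lambda\ge nK_*$.*

*Proof.* Appendix A.2.

The Wasserstein distance from $\pi_{H_\delta}$ to the standard Gaussian on $\mathcal C$ is $\sqrt{s/\Lambda}$. A penalty error of at most $\varepsilon$ therefore requires $\Lambda\ge s/\varepsilon^2$. For fixed $d$ and $R$ and small $\varepsilon$, this lies in the range where the bounds match.

The construction groups each stiff coordinate with about $n$ others. On each group, the eigenvalues of $M$ are placed on a circular arc with angular spacing $2\pi/K$. Then $M^K$ is a small multiple of the identity on that group, so returning to the original coordinates costs no factor of $\Lambda$. This cancellation uses the exact stopping time. The bound in [1] holds at all later times as well, and for that stronger guarantee its logarithm is necessary.

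**Proposition 5.** *Let $d=2$ and $s=1$. For fixed $R,\varepsilon$ and all sufficiently large $\Lambda$, the least $K$ such that some $\eta$ and constant $J$ satisfy (2.1) at every time $k\ge K$ is*
$$\Theta\big(\varepsilon^{-1}\log(\Lambda R/\varepsilon)\big),$$
*with universal constants. The lower bound requires (2.1) only at times $K$ and $K+1$.*

*Proof.* Appendix A.3.

## 3 Optimal Tuning for a General Hessian

For $p\in\{1,2\}$, define
$$\Psi_p(H):=\min_{1\le s\le d}\left\{\frac{d\,\|H\|_F}{T_s}+\sqrt d\left(\frac ds\right)^p\right\}. \tag{3.1}$$

### 3.1 Constant Skew Matrices

Let $K_{\rm const}(H)$ be the least $K\ge1$ for which some stepsize and some constant skew matrix satisfy (1.5).

**Theorem 6.** *For every $H\succ0$,*
$$\frac{c\,\Psi_2(H)}\varepsilon\le K_{\rm const}(H)\le\frac{C\ell\,\Psi_2(H)}\varepsilon.$$
*The chain that gives the upper bound also satisfies (1.5) at every later time.*

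*Proof.* Appendix A.4.

The formula has the following interpretation. The index $s$ counts the directions through which the chain loses its memory. The first term in (3.1) is the cost of supplying enough dissipation at a stepsize of order $\varepsilon/\|H\|_F$. The second is the cost of routing $d/s$ modes through each dissipating direction. A constant matrix must separate these modes in frequency. Over $K$ steps this requires frequencies of order $d/(sK)$, which create a bias of order $(d/s)^2/K$ per coordinate. This resembles the time–bandwidth count of Landau and Pollak [9]. Lemma 10 is the rigorous form that we use.

### 3.2 Time Dependent Skew Matrices

Define $K_{\rm var}(H)$ in the same way, allowing any deterministic sequence $J_0,\dots,J_{K-1}$ with a common stepsize.

**Theorem 7.** *For every $H\succ0$,*
$$\frac{c\,\Psi_1(H)}\varepsilon\le K_{\rm var}(H)\le\frac{C\ell\,\Psi_1(H)}\varepsilon.$$

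*Proof.* Appendix A.4.

The schedule couples each stiff coordinate to its slow coordinates one at a time. For (1.2) with $s=1$ and $\Lambda\ge d^{5/2}$, it needs $\mathcal O(d^{3/2}\ell/\varepsilon)$ iterations, whereas every constant matrix needs $\Omega(d^{5/2}/\varepsilon)$.

### 3.3 Dependence on the Condition Number

**Corollary 8.** *For all $d\ge1$ and $\kappa\ge1$,*
$$\sup_{\lambda_1/\lambda_d\le\kappa}K_{\rm const}(H)=\widetilde\Theta\left(\frac{\sqrt d}\varepsilon\min\{\kappa^{4/5},d^2\}\right),$$
$$\sup_{\lambda_1/\lambda_d\le\kappa}K_{\rm var}(H)=\widetilde\Theta\left(\frac{\sqrt d}\varepsilon\min\{\kappa^{2/3},d\}\right).$$
*The notation hides universal constants and one factor $\ell$ in the upper bounds. Both lower bounds are attained by Hessians with at most two distinct eigenvalues, as in (1.2).*

*Proof.* Appendix A.5.

For comparison, when $J=0$, Lemmas 3 and 9 force $K\eta\lambda_d\ge1/2$ and $\eta\|H\|_F\le C\varepsilon$. For $d\ge2$, the reversible chain therefore needs $\Omega(\kappa\sqrt d/\varepsilon)$ iterations in the worst case. Constant skew tuning gains a factor $\kappa^{1/5}$ when $\kappa\le d^{5/2}$. On any class of potentials containing the quadratics, it cannot yield a guarantee $\widetilde{\mathcal O}(\kappa^a\sqrt d/\varepsilon)$ with $a<4/5$, even if the Hessian is known.

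## 4 Conclusion

Skew tuning removes the stiffness of a quadratic penalty even when there is only one constraint. Its cost is governed by the number of slow directions per stiff direction. That number enters quadratically for a constant matrix and linearly for a schedule, which produces the exponents $4/5$ and $2/3$.

The upper bounds use knowledge of $H$, as does the tuning in [1]. A factor $\ell$ remains between the bounds in Theorems 6 and 7. We have not treated state dependent matrices, varying stepsizes, or other integrators.

## References

1. P. Ali, W. Dong, and X. Wang. Penalized nonreversible Langevin for constrained sampling. arXiv:2609.25381, 2026.
2. A. Arnold and B. Signorello. Optimal non-symmetric Fokker–Planck equation for the convergence to a given equilibrium. arXiv:2106.15742, 2021.
3. L. Devroye, A. Mehrabian, and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.
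4. A. Guillin and P. Monmarché. Optimal linear drift for the speed of convergence of an hypoelliptic diffusion. arXiv:1604.07295, 2016.
5. M. Gürbüzbalaban, Y. Hu, and L. Zhu. Penalized overdamped and underdamped Langevin Monte Carlo algorithms for constrained sampling. *J. Mach. Learn. Res.* 25, 2024.
6. A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.* 76, 1954.
7. C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. Accelerating Gaussian diffusions. *Ann. Appl. Probab.* 3, 1993.
8. T. Kato. Wave operators and similarity for some non-selfadjoint operators. *Math. Ann.* 162, 1966.
9. H. J. Landau and H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty, III. *Bell Syst. Tech. J.* 41, 1962.
10. T. Lelièvre, F. Nier, and G. A. Pavliotis. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.* 152, 2013.
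11. A. Perbost, F. Bach, and P. Marion. Diffusion removes Langevin's conditioning dependence: a sharp Gaussian analysis. arXiv:2610.12052, 2026.
12. Q. J. Zhu, Y. Marzouk, K. Spiliopoulos, and B. Zhang. Optimizing irreversible perturbations of the unadjusted Langevin algorithm. arXiv:2606.05324, 2026.

## Appendix A. Technical Details

Five lemmas, proved in Appendix B, support the main results. The first two give the lower bounds.

**Lemma 9.** *For any sequence $(J_k)$, suppose $\|U_K\|\le1/2$ and $\|E_K\|\le1$. Then*

*(i) $\|E_K\|_F\ge\eta\|H\|_F/8$;*

*(ii) $\frac34d\le\sqrt{8sK\operatorname{Tr}E_K}+4\eta KT_{s+1}$ for $0\le s\le d$.*

**Lemma 10.** *Let $J$ be constant, let $M$ have spectral radius $\varrho<1$, and put $E=\lim_kE_k$. Let $P$ be a matrix with $d$ columns whose rows are orthonormal and at least $d/2$ in number. Put $\tau=\sum_{j\ge0}\|PM^j\|^2$. If $1\le s\le d$, $\|PEP^\top\|\le1$, and $\eta\tau T_{s+1}\le d/8$, then*
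$$\operatorname{Tr}(PEP^\top)\ge c\,\frac{d^2}s\max\left\{\frac d{s\tau},\,1-\varrho\right\}.$$

The remaining three give the constructions. Lemma 11 is a standard consequence of the Schur–Horn theorem. The same triangular device appears in [12, Theorem 4] for equal eigenvalues.

**Lemma 11.** *Let $D=\operatorname{diag}(b_1,\dots,b_m)\succ0$. Let $\mu_1,\dots,\mu_m$ be a multiset closed under conjugation, with $\sum_j\mu_j=\operatorname{Tr}D$ and $\operatorname{Re}\mu_j\ge b_i$ for all $j$ and all $i\ge2$. Then some real $B$ with $B+B^\top=2D$ has eigenvalues $\mu_1,\dots,\mu_m$.*

For a list of numbers $\mu_j=\rho_j+\mathrm i\omega_j$ with $\rho_j>0$, write
$$\Gamma(\mu_1,\dots,\mu_m):=\sup_{t\in\mathbb R}\sum_{j=1}^m\frac{2\rho_jt^2}{\rho_j^2+(t-\omega_j)^2}.$$

**Lemma 12.** *Let $B+B^\top\succ0$, and let $X\succeq0$ be the solution of $BX+XB^\top=BB^\top$.*

*(i) If $B^\top$ preserves a real subspace $\mathcal V$ and has eigenvalues $\mu_1,\dots,\mu_m$ there, then $v^\top Xv\le\Gamma(\mu_1,\dots,\mu_m)\|v\|^2$ for $v\in\mathcal V$.*

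*(ii) If $\|X\|\le1/2$, the chain with constant matrix $B$ satisfies $E_k\preceq2X$ and $\|M^k\|^2\le2$ for all $k$.*

**Lemma 13.** *Let $m\ge1$ and $N\ge5m^2$ be integers, and let $1/N\le h\le1/2$. Define*
$$\mu_j=1-(1-h)e^{\mathrm i\pi(2j-m-1)/N},\qquad1\le j\le m. \tag{A.1}$$
*These numbers are distinct, form a set closed under conjugation, and satisfy*
$$h\le\operatorname{Re}\mu_j\le2h,\qquad(1-\mu_j)^N=(-1)^{m+1}(1-h)^N,\qquad\Gamma(\mu_1,\dots,\mu_m)\le8mh+\frac{480m^2}N.$$

### A.1 Proof of Lemma 3

For (i), identity (1.4) gives $\|\Sigma_K-I\|_F\le\varepsilon/4+\sqrt d\,e^{-4\ell}\le\varepsilon/2$. The mean $v=U_Ky_0$ has norm at most $\varepsilon^2$. By Lemma 2 and the triangle inequality through $\mathcal N(v,I)$, the distance in (1.5) is at most $3\varepsilon/4+\|v\|\le\varepsilon$.

For (ii), taking $y_0=0$ gives $\|\Sigma_K-I\|_F\le100\varepsilon$, so $\Sigma_K\preceq2I$. Let $\|y_0\|\le R$ and $v=U_Ky_0\ne0$. The halfspace $\{y:v^\top y\ge0\}$ has target probability $1/2$. Under the law of $y_K$ it has probability at least $\Phi(\|v\|/\sqrt2)$, where $\Phi$ is the standard normal distribution function. Hence $\|v\|\le4\varepsilon$, and so $\|U_K\|\le4\varepsilon/R$. Now (1.4) gives $\|E_K\|_F\le100\varepsilon+16\varepsilon^2\le101\varepsilon$. ∎

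### A.2 Proof of Theorem 4

Write $H=H_\delta$ and $\widetilde M=I-\eta(I+J)H=H^{-1/2}MH^{1/2}$.

**Upper bound.** The conditions
$$\|M^k\|\le e^{-2\ell},\qquad\|\widetilde M^k\|\le e^{-2\ell},\qquad\|E_k\|_F\le\varepsilon/4 \tag{A.2}$$
imply (2.1) at time $k$. Indeed, $\|H^{-1/2}\|\le1$, so Lemma 3(i) gives
$$\mathcal W_2(\nu_k^x,\pi_H)\le\|\widetilde M^kx\|+\|\Sigma_k^{1/2}-I\|_F\le\varepsilon^2+\varepsilon/2.$$

Let $K=\lceil C_0K_*\rceil$, with $C_0$ a large universal constant, and put $h_0=2\ell/K$.

If $\Lambda<4n$, take $J=0$ and $\eta=h_0$. Then $\eta\Lambda\le1$, so the first two conditions in (A.2) hold at time $K$. The matrix in Lemma 12 is $X=\eta H/2$, and $\|X\|\le4n\ell/K$.

If $\Lambda\ge4n$, take $\eta=4nh_0/\Lambda\le h_0$. Partition the coordinates into $s$ blocks, each containing one coordinate of curvature $\Lambda$ and having size $m\in\{\lfloor n\rfloor,\lceil n\rceil\}\subset[n/2,2n]$. The trace of $\eta H$ on a block lies in $[4nh_0,6nh_0]$.

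Consider (A.1) with $N=K$ and $h\in[h_0,12h_0]$. Lemma 13 applies for large $C_0$. The sum $\sum_j\mu_j$ is real and continuous in $h$. It is at most $4nh_0$ at the left endpoint and at least $6nh_0$ at the right endpoint. Choose $h$ so that it equals the trace of $\eta H$ on the block. Since $\operatorname{Re}\mu_j\ge h_0\ge\eta$, Lemma 11 provides a block of $B$ with these eigenvalues.

The eigenvalues are distinct, so $M^K=\pm(1-h)^KI$ on each block. Hence $M^K$ commutes with $H$, and $\widetilde M^K=M^K$ has norm at most $e^{-2\ell}$. Lemmas 12(i) and 13, applied on each block, give
$$\|X\|\le\frac{Cn(n+\ell)}K.$$

In both cases, a large $C_0$ gives $\|X\|\le\varepsilon/(8\sqrt d)$. Lemma 12(ii) then gives $\|E_k\|_F\le\varepsilon/4$ for all $k$, so (A.2) holds at time $K$.

**Lower bound.** Suppose (2.1) holds. We may assume $K\le\Lambda/(48n)$. Comparing means gives $\|\widetilde M^K\|\le e^{-\ell}$. Thus $\varrho\le e^{-\ell/K}$, and by (1.4) the chain has invariant law
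$$\nu_\infty=\mathcal N(0,\widetilde\Sigma),\qquad\widetilde\Sigma=H^{-1/2}(I+E)H^{-1/2}.$$
Put $w=\mathcal W_2(\nu_\infty,\pi_H)$. The root second moment of $\nu_\infty$ is at most $\sqrt d+w$. Couple the chain started at zero with a stationary copy, using the same noise. This gives $w\le\varepsilon+(\varepsilon/R)(\sqrt d+w)$, so $w\le3\varepsilon$.

Let $P$ select the last $d-s$ coordinates. Projecting by $P$ gives $\|(I+PEP^\top)^{1/2}-I\|_F\le3\varepsilon$. Projecting onto a unit vector $u$ gives $(u^\top\widetilde\Sigma u)^{1/2}\le1+3\varepsilon$. Therefore
$$\|PEP^\top\|_F\le7\varepsilon,\qquad\widetilde\Sigma\preceq2I.$$
By (1.4), $M^i(M^i)^\top\preceq I+E_i\preceq I+E$, so $\|H^{-1/2}M^i\|^2\le2$ for all $i$. Since $P=PH^{-1/2}$,
$$\|PM^{rK+i}\|^2=\|P\widetilde M^{rK}H^{-1/2}M^i\|^2\le2\cdot4^{-r}.$$
Hence $\tau\le3K$.

Stability gives $\eta s\Lambda\le\operatorname{Tr}B\le2d$, so $\eta\le2n/\Lambda$. Since $T_{s+1}\le d$, we obtain $\eta\tau T_{s+1}\le d/8$. Lemma 10 and $\operatorname{Tr}(PEP^\top)\le7\varepsilon\sqrt d$ now yield
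$$\varepsilon\ge c\sqrt d\,n\max\{n/K,\,1-\varrho\}. \tag{A.3}$$
We also have $1-\varrho\ge1-e^{-\ell/K}$. For small $\varepsilon_0$, (A.3) therefore forces $\ell\le K$, and then $1-\varrho\ge\ell/(2K)$. Substituting this into (A.3) gives $K\ge cK_*$. ∎

### A.3 Proof of Proposition 5

Apply the construction of Appendix A.2 with $R\sqrt\Lambda$ in place of $R$. By Lemma 12(ii), every $k\ge K$ satisfies $\|M^k\|\le\sqrt2e^{-2\ell}/\Lambda$ and $\|E_k\|_F\le\varepsilon/4$. Since $\|\widetilde M^k\|\le\sqrt\Lambda\|M^k\|$, (A.2) holds for all $k\ge K$ when $\Lambda\ge2$. This proves the upper bound.

For the lower bound, take $\Lambda$ so large that $\Lambda^{1/4}\ge\max\{10,(\ell+\log\Lambda)/\varepsilon\}$. We may assume $K\le\Lambda^{1/4}$, so that $K\le\Lambda/96$. Appendix A.2 then gives
$$\eta\Lambda\le4,\qquad1/K\le1-\varrho\le C\varepsilon.$$
Put $a=J_{12}$. We have $\widetilde M_{21}=\eta a\Lambda$ and $\eta^2\Lambda(1+a^2)=\det B\ge(1-\varrho)^2$. Consequently,
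$$|\widetilde M_{21}|^2\ge\Lambda/K^2-16\ge4\Lambda^{1/4}.$$
Let $\zeta_1,\zeta_2$ be the eigenvalues of $\widetilde M$, with $|\zeta_1|=\varrho$. The Cayley–Hamilton theorem gives
$$\widetilde M^{K+1}-\zeta_2\widetilde M^K=\zeta_1^K(\widetilde M-\zeta_2I).$$
Accuracy at times $K$ and $K+1$ bounds the norm of the left side by $2e^{-\ell}$. The $(2,1)$ entry gives $\varrho^K\le e^{-\ell}\Lambda^{-1/8}$. Since $-\log\varrho\le C\varepsilon$, we conclude that $K\ge c(\ell+\log\Lambda)/\varepsilon$. ∎

### A.4 Proof of Theorems 6 and 7

**Lower bounds.** Suppose (1.5) holds. By Lemma 3(ii), Lemma 9 applies. Its second part with $s=0$ gives $\eta KT_1\ge3d/16$. Let $s\ge1$ be the largest index with $\eta KT_s>d/24$, so that $\eta KT_{s+1}\le d/24$. The two parts of Lemma 9 give
$$101\varepsilon\ge\frac{\eta\|H\|_F}8\ge\frac{d\|H\|_F}{192KT_s},\qquad101\varepsilon\sqrt d\ge\operatorname{Tr}E_K\ge\frac{cd^2}{sK}. \tag{A.4}$$
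Hence $K\ge c\Psi_1(H)/\varepsilon$.

Suppose in addition that $J$ is constant. For $i\le K$, (1.4) and $E_i\preceq E_K$ give $\|M^i\|^2\le2$. Since $\|M^K\|\le1/2$,
$$\sum_{j\ge0}\|M^j\|^2\le3K,\qquad\|E\|_F=\Big\|\sum_{r\ge0}M^{rK}E_K(M^{rK})^\top\Big\|_F\le135\varepsilon.$$
Lemma 10 applies with $P=I$ and the same $s$. It gives $\varepsilon\sqrt d\ge cd^3/(s^2K)$. Together with the first inequality in (A.4), this proves $K\ge c\Psi_2(H)/\varepsilon$.

**Blocks for the upper bounds.** Fix $p$, let $s$ attain the minimum in (3.1), and put
$$n=\lceil d/s\rceil,\qquad\beta=\frac{T_s}{8d},\qquad a_i=\min\left\{n,\left\lfloor\frac{\lambda_i}{4\beta}\right\rfloor\right\}.$$
We claim that $\sum_ia_i\ge d$. If $a_s=n$, the first $s$ terms suffice. Otherwise $a_i\ge\lambda_i/(4\beta)-1$ for all $i\ge s$, and these terms sum to at least $2d-d$.

Call coordinate $j$ *slow* if $\lambda_j<\beta$. Slow coordinates have $a_j=0$. We can therefore assign them to the other coordinates so that coordinate $i$ receives at most $a_i$ of them. This partitions the coordinates into two kinds of blocks:

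- singletons of curvature at least $\beta$;
- blocks with $m$ slow coordinates, $1\le m\le n$, and one *leading* coordinate of curvature $\lambda\ge4m\beta$.

All matrices below are block diagonal for this partition, and $J_k$ vanishes on singletons. For a large universal constant $C_0$, set
$$N=\left\lceil\frac{C_0\ell\,\Psi_p(H)}\varepsilon\right\rceil,\qquad h=\frac{8\ell}N,\qquad\eta=\frac h\beta.$$
Since $n\le2d/s$,
$$\eta\|H\|_F+\sqrt d\,n^ph\le100\varepsilon/C_0. \tag{A.5}$$
A slow coordinate has $\eta\lambda_j<h$. A singleton has $h\le\eta\lambda_i\le1$, so it contracts by a factor at most $e^{-8\ell}$ in $N$ steps.

**Constant $J$.** Take $p=2$. On a block with $m\ge1$ slow coordinates, define $\mu_1,\dots,\mu_m$ by (A.1). Lemma 13 applies by (A.5). Choose the real number $\mu_0$ so that $\sum_{j=0}^m\mu_j$ is the trace of $\eta H$ on the block. Since $mh\le\sum_{j\ge1}\mu_j\le2mh$ and $\eta\lambda\ge4mh$,
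$$h\le\mu_0\le\eta\lambda\le1.$$
Lemma 11 provides a block of $B$ with eigenvalues $\mu_0,\dots,\mu_m$.

By Lemma 13, $\Gamma(\mu_1,\dots,\mu_m)\le68n^2h$. Adding $\mu_0$ to the list increases $\Gamma$ by at most $2\mu_0$. By Lemma 12(i), the largest eigenvalue of $X$ on the block is thus at most $2\eta\lambda+68n^2h$.

Let $u$ be a real eigenvector of this block of $B$ for $\mu_0$. Its orthogonal complement in the block is invariant under $B^\top$, with eigenvalues $\mu_1,\dots,\mu_m$. By Lemma 12(i) and the min–max principle, all other eigenvalues of $X$ on the block are at most $68n^2h$. On a singleton, $X=\eta\lambda_i/2$. Combining the blocks gives
$$\|X\|_F\le2\eta\|H\|_F+68\sqrt d\,n^2h\le\varepsilon/8.$$
Lemma 12(ii) now gives $\|E_k\|_F\le\varepsilon/4$ and $\|M^k\|\le\sqrt2$ for all $k$.

On a block with slow coordinates, Lemma 13 shows that the characteristic polynomial of $M$ divides
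$$\big(z^N-(1-\mu_0)^N\big)\big(z^N-(1-\mu_1)^N\big).$$
Both subtracted numbers have modulus at most $e^{-8\ell}$. The Cayley–Hamilton theorem gives
$$\|M^{2N}\|\le2\sqrt2e^{-8\ell}+e^{-16\ell}\le4e^{-8\ell}.$$
Thus $\|M^k\|\le e^{-2\ell}$ for every $k\ge2N$. Lemma 3(i) proves Theorem 6.

**Time dependent $J$.** Take $p=1$ and $K=N$. On a block with $m\ge1$ slow coordinates, use $m$ phases of length $L=\lfloor N/m\rfloor\ge N/(2m)$. Each phase couples the leading coordinate to a new slow coordinate $j$ through
$$\widehat B=\begin{pmatrix}\alpha&w\\-w&b\end{pmatrix},\qquad\alpha=\eta\lambda,\quad b=\eta\lambda_j,\quad\mu=mh,\quad w=\sqrt{(\mu-b)(\alpha-\mu)}.$$
Here $b\le\mu\le\alpha/4$. We use no skew term on the other coordinates of the block, or during the steps after its last phase.

The eigenvalues of $\widehat B$ are $\mu$ and $\mu'=\alpha+b-\mu\in[3\alpha/4,\alpha]$. Since $\|\widehat B\|\le3\alpha/2$ and $\mu'-\mu\ge\alpha/2$, both spectral projections have norm at most $5$. Hence
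$$\|(I-\widehat B)^L\|\le10e^{-\mu L}\le10e^{-4\ell}\le q,\qquad q:=e^{-2\ell}.$$
The Cayley–Hamilton theorem verifies that the matrix in Lemma 12 is
$$\widehat X=\frac{(\det\widehat B)I+\widehat B\widehat B^\top}{2\operatorname{Tr}\widehat B}.$$
Both $\det\widehat B$ and $w^2$ are at most $\mu\alpha$, so $\widehat X_{11}\le\alpha$ and $\widehat X_{22}\le\mu$. In particular, $\|\widehat X\|\le1/2$ by (A.5). By Lemma 12(ii), the bias added to the coupled pair during a phase is at most $2\widehat X\preceq4\operatorname{diag}(\alpha,\mu)$.

Let $Z$ be diagonal with entries $z_i=4\eta\lambda_i+4nh+q^2$. By (A.5), $\|Z\|_F\le\varepsilon/4$. We claim that a phase preserves the bound $E_k\preceq Z$ on its block. Recursion (1.3) is monotone, so it suffices to start the phase from $Z$. On the coupled pair, the result is at most $q^2I+4\operatorname{diag}(\alpha,\mu)$, which is at most the corresponding block of $Z$. On an uncoupled coordinate, each step preserves the bound because
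$$(1-\eta\lambda_i)^2z_i+(\eta\lambda_i)^2\le z_i.$$
This inequality also covers singletons and the steps after the last phase. Hence $E_N\preceq Z$.

Similarly, start from the diagonal bound $U_0U_0^\top\preceq I$. A phase replaces its two coupled entries by $q^2$, and uncoupled steps increase no entry. Every coordinate outside the singletons is coupled at least once, so $\|U_N\|\le q$. Lemma 3(i) proves Theorem 7. ∎

### A.5 Proof of Corollary 8

Put $t=\min\{\kappa^{2/(2p+1)},d\}$ and $k=\lceil d/t\rceil\le2d/t$. It suffices to show that the supremum of $\Psi_p(H)$ is of order $\sqrt d\,t^p$.

For the lower bound, take $H=\operatorname{diag}(\kappa I_k,I_{d-k})$. If $s\le k$, the second term in (3.1) is at least $\sqrt d\,(t/2)^p$. If $s>k$, then $T_s\le d$, and the first term is at least $\sqrt k\,\kappa\ge\sqrt d\,t^p$.

For the upper bound, the choice $s=1$ gives $\Psi_p(H)\le d+d^{p+1/2}$, which settles the case $t=d$. Otherwise $\kappa=t^{p+1/2}$. Since $\Psi_p$ is scale invariant, we may take $\lambda_d=1$. Then
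$$\|H\|_F\le\sqrt k\,\kappa+\sqrt d\,\lambda_k\le\sqrt d\,(2t^p+\lambda_k).$$
If $\lambda_k\le t^p$, choose $s=\lceil d/2\rceil$. Then $T_s\ge d/2$, and $\Psi_p(H)\le6\sqrt d\,t^p+4\sqrt d$. If $\lambda_k>t^p$, choose $s=\lceil k/2\rceil$. Then $T_s\ge k\lambda_k/2$, and $\Psi_p(H)\le6\sqrt d\,t+\sqrt d\,(2t)^p$. ∎

## Appendix B. Proofs of the Supporting Lemmas

Split $H=H'+H''$, where $H'$ retains the first $s$ diagonal entries. Thus $\operatorname{Tr}H''=T_{s+1}$. If $F$ is Hermitian, $F\preceq S'+S''$ with $S',S''\succeq0$, and $\operatorname{rank}S'\le s$, then
$$\operatorname{Tr}F\le\sqrt s\,\|F\|_F+\operatorname{Tr}S''. \tag{B.1}$$
Indeed, let $Q$ be the orthogonal projection onto the range of $S'$. Then $\operatorname{Tr}(QF)\le\sqrt s\|F\|_F$ and $\operatorname{Tr}((I-Q)F)\le\operatorname{Tr}S''$.

### B.1 Proof of Lemma 9

Set $V_0=I$ and, for $0\le j<K$,
$$V_{j+1}=V_jM_{K-1-j},\qquad\Delta_j=V_j-V_{j+1},\qquad S_j=2\eta V_jHV_j^\top=\Delta_jV_j^\top+V_j\Delta_j^\top.$$
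Then $V_K=U_K$, $E_K=\sum_{j<K}\Delta_j\Delta_j^\top$, and $\Sigma_K=\sum_{j<K}S_j$. The identity
$$V_{j+1}V_{j+1}^\top=V_jV_j^\top-S_j+\Delta_j\Delta_j^\top$$
gives $V_jV_j^\top\preceq I+E_K\preceq2I$. By (1.4), $\frac34I\preceq\Sigma_K\preceq2I$.

Fix $i$ and put $v_j=(V_j)_{ii}$. We have
$$2\eta\lambda_i\sum_{j<K}v_j^2\le(\Sigma_K)_{ii}\le2,\qquad\sum_{j<K}(v_j-v_{j+1})^2\le(E_K)_{ii}.$$
By Cauchy–Schwarz,
$$\frac34\le v_0^2-v_K^2\le2\sum_{j<K}v_j(v_j-v_{j+1})\le2\sqrt{\frac{(E_K)_{ii}}{\eta\lambda_i}}.$$
Thus $(E_K)_{ii}\ge\eta\lambda_i/8$, which proves (i).

For (ii), apply (B.1) to $S_j$ with the splitting of $H$. This gives
$$\operatorname{Tr}S_j\le\sqrt{8s}\,\|\Delta_j\|_F+4\eta T_{s+1}.$$
Summing over $j<K$ and applying Cauchy–Schwarz proves (ii). ∎

### B.2 Proof of Lemma 10

All integrals are over $\omega\in(-\pi,\pi]$ with measure $d\omega/(2\pi)$. Put $z=e^{\mathrm i\omega}$ and
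$$G=(I-zM)^{-1}=\sum_{j\ge0}z^jM^j,\qquad F=P(G+G^*-I)P^\top.$$
Every symmetric matrix $Y$ satisfies
$$GY+YG^*-Y=G(Y-MYM^\top)G^*. \tag{B.2}$$
Take $Y=I$ and use $I-MM^\top\preceq2\eta H$. This gives
$$F\preceq S:=2\eta PGHG^*P^\top.$$
Write $S=S'+S''$ according to the splitting of $H$. Parseval's identity gives
$$\int\operatorname{Tr}F=\operatorname{Tr}(PP^\top)\ge\frac d2,\qquad\int\operatorname{Tr}S''\le2\eta\tau T_{s+1}\le\frac d4.$$
Let $g=(\operatorname{Tr}F-\operatorname{Tr}S'')_+$. By these bounds and (B.1),
$$\int g\ge\frac d4,\qquad g\le\sqrt s\,\|F\|_F,\qquad g\le\operatorname{Tr}S.$$
We bound $g$ in three ways.

First, Parseval's identity gives
$$\int g^2\le2s\sum_{j\ge0}\|PM^jP^\top\|_F^2\le2sd\tau. \tag{B.3}$$

Second, let $\Sigma=I+E$, so that $\Sigma-M\Sigma M^\top=2\eta H$. The hypothesis $P\Sigma P^\top\preceq2I$ implies $P^\top P\preceq2\Sigma^{-1}$. Using (B.2) with $Y=\Sigma$, we obtain
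$$g\le2\operatorname{Tr}\big(\Sigma^{-1}(G\Sigma+\Sigma G^*-\Sigma)\big)=2\operatorname{Tr}(G+G^*-I)\le\frac{4d}{1-\varrho}. \tag{B.4}$$

Third, for $z\ne1$ we have $G=(I-zBG)/(1-z)$ and $2\operatorname{Re}\frac1{1-z}=1$. The multiples of the identity therefore cancel in $G+G^*-I$, and
$$|1-z|\,\|F\|_F\le2\|PBG\|_F.$$
Since $B$ commutes with $M$, Parseval's identity gives $\int\|PBG\|_F^2=\sum_j\|PM^jB\|_F^2=\operatorname{Tr}(PEP^\top)$. With $|1-z|\ge2|\omega|/\pi$, this yields
$$\int\omega^2g^2\le\pi^2s\operatorname{Tr}(PEP^\top). \tag{B.5}$$

Now put $\Omega=\frac1{64}\max\{d/(s\tau),1-\varrho\}$. By (B.3) and (B.4),
$$\int_{|\omega|\le\Omega}g\le\min\left\{\sqrt{\frac{2sd\tau\Omega}\pi},\ \frac{4d\Omega}{\pi(1-\varrho)}\right\}\le\frac d8.$$
Cauchy–Schwarz and (B.5) then give
$$\frac{d^2}{64}\le\left(\int_{|\omega|>\Omega}g\right)^2\le\frac1{\pi\Omega}\int\omega^2g^2\le\frac{\pi s}\Omega\operatorname{Tr}(PEP^\top).$$
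Rearranging proves the lemma. ∎

### B.3 Proof of Lemma 11

Horn's theorem [6] states that if a real vector $a$ is majorized by $b$, then some real symmetric matrix has diagonal $a$ and eigenvalues $b$. For $k<m$, the sum of the $k$ smallest $b_i$ is at most the sum of any $k$ of the numbers $\operatorname{Re}\mu_j$. The total sums agree, so $(\operatorname{Re}\mu_j)$ is majorized by $(b_i)$. Hence $D$ has diagonal $(\operatorname{Re}\mu_j)$ in some real orthonormal basis.

Order this basis so that conjugate pairs are adjacent. Use a $2\times2$ diagonal block for each nonreal pair and a $1\times1$ block for each real $\mu_j$. Define $B$ to be zero below these blocks, equal to $2D$ above them, and equal to $D$ on the $1\times1$ blocks. For a pair $\rho\pm\mathrm i\omega$, let $e$ be the off diagonal entry of the corresponding block of $D$. Take the block of $B$ to be
$$\begin{pmatrix}\rho&e+\sqrt{e^2+\omega^2}\\e-\sqrt{e^2+\omega^2}&\rho\end{pmatrix}.$$
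Its eigenvalues are $\rho\pm\mathrm i\omega$. Thus $B$ has the required spectrum and symmetric part. ∎

### B.4 Proof of Lemma 12

Part (i) uses a Plancherel argument familiar from Kato's theory of smooth operators [8]. Let $A$ represent $B^\top|_{\mathcal V}$ in an orthonormal basis, so that $A+A^\top\succ0$. For $v\in\mathcal V$,
$$v^\top Xv=\int_0^\infty\|Ae^{-rA}v\|^2dr.$$
The matrix $Y$ of this form solves $A^\top Y+YA=A^\top A$. With $D=A^{-1}$, the equation becomes $YD+D^\top Y=I$, and $D+D^\top\succ0$. Therefore
$$v^\top Xv=\int_0^\infty\|e^{-rD}v\|^2dr.$$
Extend $e^{-rD}$ to $r<0$ by $e^{rD^\top}$. The Fourier transform of the extension is
$$F(u)=(D+\mathrm iuI)^{-1}+(D^\top-\mathrm iuI)^{-1}=(D+\mathrm iuI)^{-1}(D+D^\top)(D^\top-\mathrm iuI)^{-1}\succeq0.$$
It is integrable, and Fourier inversion at zero gives $\frac1{2\pi}\int_{\mathbb R}F(u)\,du=I$. By Plancherel's identity and $F^2\preceq(\operatorname{Tr}F)F$,
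$$v^\top Xv\le\frac1{2\pi}\int_{\mathbb R}\|F(u)v\|^2du\le\|v\|^2\sup_u\operatorname{Tr}F(u).$$
For $t\ne0$,
$$\operatorname{Tr}F(1/t)=\sum_j2\operatorname{Re}\frac{t\mu_j}{t+\mathrm i\mu_j}=\sum_j\frac{2\rho_jt^2}{\rho_j^2+(t-\omega_j)^2}.$$
Continuity covers $u=0$, which proves (i).

For (ii), the assumption $2X\preceq I$ gives
$$M(2X)M^\top+BB^\top=2X-B(I-2X)B^\top\preceq2X.$$
Induction in (1.3) gives $E_k\preceq2X$, and (1.4) gives $\|M^k\|^2\le2$. ∎

### B.5 Proof of Lemma 13

The angles $\theta_j=\pi(2j-m-1)/N$ are distinct and symmetric about zero. They satisfy $|\theta_j|\le\pi m/N\le\pi/5$ and $e^{\mathrm iN\theta_j}=(-1)^{m+1}$. Moreover,
$$0\le\rho_j-h=(1-h)(1-\cos\theta_j)\le\frac{5m^2}{N^2}\le h.$$
This proves every assertion except the bound on $\Gamma$.

The imaginary parts $\omega_j=-(1-h)\sin\theta_j$ have modulus at most $\pi m/N$ and are separated by at least $1/N$. Bound the nearest term on each side of $t$ by $1/h$, and compare the other terms with an integral. This gives
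$$\sum_j\frac h{h^2+(t-\omega_j)^2}\le\frac2h+\pi N\le6N.$$
Using $t^2\le2(t-\omega_j)^2+2\omega_j^2$ and $h\le\rho_j\le2h$, we conclude that
$$\sum_j\frac{2\rho_jt^2}{\rho_j^2+(t-\omega_j)^2}\le8mh+\frac{8\pi^2m^2}{N^2}\cdot6N\le8mh+\frac{480m^2}N.$$
Taking the supremum over $t$ proves the lemma. ∎
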